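# Identifying Hidden Confounders without Sparsity or Pure Children

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering hidden confounders from Gaussian data requires structural assumptions. The identifiability theorem of Kaltenpoth and Vreeken [2023] permits fewer than $2m$ edges on $m$ observed variables and forces four pure children per confounder. We show that this theorem needs a correction, and that the corrected theorem needs neither sparsity nor pure children. It suffices that the first children of each confounder form a block of at least four non-adjacent variables, of which every other node misses two. The confounders then appear, with their true joint distribution with the observed variables, in *every* linear Gaussian explanation that is generic or equally sparse, whatever its hidden structure. Both constants are optimal, and the network may have $(1-o(1))\binom m2$ edges. We also give a class with $\Theta(m^2)$ confounders in which all edges, directions and weights are identifiable without equal noise variances.

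## 1 INTRODUCTION

A correlation between two measurements may come from a direct effect, from an unmeasured common cause, or from both. To tell these apart we need the causal network over the observed variables $X$ together with their hidden confounders $Z$. For Gaussian data, the only evidence is the covariance matrix of $X$.

Kaltenpoth and Vreeken [2023, Theorem 2] state that this evidence suffices in a sparse linear model. Each confounder has its own group of children, and a group of size $s$ receives at most $s-4$ further edges. Their argument relies on quadruples of variables whose correlations are due to one confounder alone. In a dense network, most variables belong to no such quadruple.

In this paper, we show that each confounder has to be exposed only once, at the point where it enters the causal order. From there, its covariances with all later variables are forced one at a time, however many parents these variables have.

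The difficulty is that a competing explanation need not share our causal order or our assumptions. It may reverse edges, add hidden variables and connect them to each other. We therefore argue inside the competitor. The constraints that the data satisfy must survive when we change its weights, and suitable changes reveal a hidden node for each true confounder.

We also show that neither the bound of $m/4$ on the number of confounders nor equality of the noise variances is intrinsic to the problem. All proofs are in the appendix.

## 2 THEORY

We begin by making identifiability precise and examining the sparse model. We then state our main theorem, turn to models with many confounders, and derive a consistent score.

### 2.1 PROBLEM SETTING

The observed variables $X=(X_1,\dots,X_m)$ and confounders $Z=(Z_1,\dots,Z_l)$ follow

$$X=A^\top X+B^\top Z+\epsilon,\qquad Z\sim N(0,I),\quad \epsilon\sim N(0,D),\tag{1}$$

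where $A$ is acyclic, $D$ is positive diagonal, and $Z$ and $\epsilon$ are independent. We write $G$ for the directed acyclic graph (DAG) over $X\cup Z$, $|G|$ for its number of edges, and $b_{hv}$ for the weight of $Z_h\to X_v$. Every node counts as its own ancestor and descendant. A child is *pure* if it has only one parent. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$.

More generally, a linear Gaussian model on a DAG has equations $V_v=\sum_{p\to v}a_{pv}V_p+\epsilon_v$ with independent noises of variances $d_v>0$. We call it *generic* if the standardized weights $a_{pv}\sqrt{d_p/d_v}$ are algebraically independent over $\mathbb Q$. For any fixed variances, equal or not, weights drawn from a density are generic almost surely.

A complete DAG over $X$ fits every covariance matrix, so the competing explanations must be limited somehow. A *rival* of (1) is a linear Gaussian model on a DAG $G'$ that has the same $P(X)$ and

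- is generic, or
- has at most $|G|$ edges, with arbitrary weights.

A rival may have any number of hidden nodes in any position. It need not satisfy any of our structural assumptions.

**Problem Statement.** *Find conditions on $G$ under which, for generic parameters, all rivals agree on the confounders, the network, and its weights.*

### 2.2 LIMITS OF THE SPARSE MODEL

Kaltenpoth and Vreeken [2023] make two structural assumptions.

- **(S1)** The observed variables are partitioned into sets $S_1,\dots,S_l$ of size at least four, and $Z_h$ is a parent of all of $S_h$.
- **(S2)** At most $|S_h|-4$ other edges point into $S_h$.

They conclude that $l$ and $B$ are identifiable, up to permuting and rescaling the confounders, and that $A$ is identifiable under equal noise variances. Their theorem also refers to a third assumption, which is not stated but is said to hold almost surely.

The conclusion about $l$ is correct: under faithfulness, $l$ is the largest number of pairwise independent observed variables. The other conclusions need to be amended.

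**Proposition 1** (Sparsity Is Not Enough)**.** *Within the class given by (S1) and (S2), each of the following happens for almost all weights on some graph.*

1. *With unrestricted noise variances, $B$ is not identifiable, even for $l=1$.*
2. *With equal noise variances, neither $A$ nor $B$ is identifiable, even if $G$ is known.*

The first failure is ordinary Markov equivalence. It means that we should aim for $P(X,Z)$ rather than $B$. The second arises when one variable is adjacent to all the other children of a confounder. Ruling out this kind of configuration turns out to make the edge budget unnecessary.

### 2.3 IDENTIFIABILITY FOR THE DENSE LINEAR GAUSSIAN MODEL

Our first assumption describes how a confounder enters the causal order.

**Assumption 1.** *There are a topological order of $X$ and disjoint sets $P_1,\dots,P_l$ such that $P_h$ consists of at least four consecutive, pairwise non-adjacent children of $Z_h$, and no child of $Z_h$ precedes $P_h$.*

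We call the members of $P_h$ the *anchors* of $Z_h$. They need not be pure: they may have observed parents, other latent parents, and children. Our second assumption prevents any single node from covering them.

**Assumption 2.** *For each $h$, every node outside $P_h\cup\{Z_h\}$, observed or latent, is non-adjacent to at least two members of $P_h$.*

Nothing else is required of the network.

**Theorem 2** (Every Rival Contains the Confounders)**.** *Let model (1) be generic and satisfy Assumptions 1 and 2. Then the following hold for every rival.*

1. *It has at least $|G|$ edges, and it has $l$ distinct hidden variables $Z'$ such that, after rescaling them, $P(X,Z')=P(X,Z)$.*
2. *If it has at most $l$ hidden nodes, then it has exactly $l$, and $G'$ is Markov equivalent to $G$ as a DAG over $X\cup Z$.*
3. *Suppose that it is of the form (1) with at most $l$ confounders. Suppose also that both models have equal noise variances, or that $G$ has no covered edge between observed variables. Then it has the same $A$ and $D$, and the same $B$ up to the order and signs of the confounders.*

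With unrestricted variances, the condition in part 3 is necessary, since a covered edge can be reversed.

To compare with the sparse model, note that (S1) and (S2) leave at least four pure children in each $S_h$. Taking all of them as $P_h$ and listing these sets first gives Assumption 1. By (S2), a member of $S_h$ has at most $|P_h|-3$ parents in $P_h$. Assumption 2 thus adds only that no variable of *another* group has all, or all but one, of $P_h$ as parents. By Proposition 1, some such addition is unavoidable.

In return, we can drop purity, the partition, the edge budget, and all structural assumptions on the competing model. The sparse model has at most $2m-4l$ edges. In ours, every non-anchor can have as parents all confounders, all earlier non-anchors, and two anchors of each confounder. This gives

$$4l+3l(m-4l)+\binom{m-4l}{2}$$

edges, which is $\binom m2-m+2$ for $l=1$ and $(1-o(1))\binom m2$ whenever $l=o(m)$. No theorem of this kind can reach $\binom m2$ edges, since the complete DAG over $X$ would then be a rival. The two constants cannot be improved either.

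**Proposition 3** (Optimal Constants)**.** *Theorem 2 fails if "four" is replaced by "three" in Assumption 1, or if "two" is replaced by "one" in Assumption 2.*

### 2.4 MORE CONFOUNDERS THAN OBSERVED VARIABLES

Disjoint anchor sets still force $l\le m/4$. We next give a condition that does without them. Let $\Delta$ bound the number of observed neighbors of each observed variable.

**Assumption 3.** *Any two confounders share at most one child. Every confounder has at least $3\Delta+4$ children, and every observed variable has at least $\Delta+1$ latent parents.*

Here the confounders act as instruments for the edges between observed variables, so that we do not need equal variances.

**Theorem 4** (Identifiability with Many Confounders)**.** *Let model (1) be generic and satisfy Assumption 3. Consider a rival of the form (1) in which each confounder has at least two children. It has the same $l$, $A$ and $D$, and the same $B$ up to the order and signs of the confounders.*

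For an example, let $k=3\Delta+4$ and let $q\ge k$ be prime. Index the observed variables by $\{1,\dots,k\}\times\mathbb F_q$, and take one confounder for each line $\{(x,\alpha x+\beta):1\le x\le k\}$. Assumption 3 holds for every DAG of degree at most $\Delta$ over $X$, and $l=m^2/k^2$. For fixed $\Delta$ this order is optimal, since the conclusion of the theorem requires $2l\le|G|<\binom m2$.

### 2.5 A CONSISTENT SCORE

Since Theorem 2 places no structural assumptions on rivals, a search need not enforce any. Fix $L\ge l$. For a DAG $G'$ with $l'\le L$ hidden nodes and an i.i.d. sample $x^n$, let

$$\mathrm{score}(G')=-\sup_{\theta'}\log P(x^n\mid G',\theta')+\frac{\log n}{2}\Big(|G'|+\frac{l'}{L+1}\Big).$$

**Theorem 5** (Consistency)**.** *Under the assumptions of Theorem 2, with probability tending to one as $n\to\infty$, every minimizer of this score is Markov equivalent to $G$ after relabeling its hidden nodes.*

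## 3 RELATED WORK

The closest work is that of Kaltenpoth and Vreeken [2023], from whom we take the model and the use of four children per confounder. That vanishing tetrads point to a single separating node is classical [Spirtes et al., 2000, Silva et al., 2006]. Our Lemma 10 is a conditional version of this fact.

Among methods that recover the latent graph, Dong et al. [2024] use rank constraints and allow edges between observed variables. They require pure children of latent covers and exclude triangles involving a latent variable, and hence edges between two children of one confounder. The generalized $N$ factor models of Dong et al. [2026], which build on Ng et al. [2024], also require pure children, and the competing graph must lie in the same class. These works allow the true latent variables to cause each other, which we do not. Frot et al. [2019] instead combine a sparse network with pervasive confounding.

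For broader classes of graphs, the known guarantees concern equivalence of the observed models. Dong et al. [2026] recover the algebraic equivalence class, as do Asiaee et al. [2026] for sparsest mixed graphs. Khorasani et al. [2026] prove consistency up to marginal quasi-equivalence and also allow cycles. Lemma 8 and Theorem 5 follow the dimension-counting and model-selection arguments of this line of work. These results leave open what equivalent models have in common on the hidden side. Theorem 2 shows that, under our assumptions, they all contain the true confounders.

When the graph is known, there are criteria for identifying its parameters [Stanghellini and Wermuth, 2005, Leung et al., 2016, Barber et al., 2022, Sturma et al., 2025, Hochsprung et al., 2026]. The odd-cycle argument in our proof of Theorem 4 comes from this literature. Comparing tangent spaces at generic points is an idea from rigidity theory [Connelly, 2005], and Drton et al. [2023] use Jacobians to distinguish fully observed graphs.

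## 4 DISCUSSION AND CONCLUSION

We showed that hidden confounders can be identified in nearly complete linear Gaussian networks, without pure children and against competitors with arbitrary hidden structure. A second condition identifies quadratically many confounders together with every edge direction.

Our constants are optimal, but our conditions are sufficient rather than necessary. We also give neither an efficient search procedure nor finite-sample rates. These questions, and the extension to confounders that have parents, remain open.

## A APPENDIX

### A.1 PROOFS

***Proof of Proposition 1.*** For part 1, let $Z_1\to X_1,\dots,X_5$, and let $X_1\to X_2$ have weight $a$. This edge is covered. Reversing it preserves the distribution as well as (S1) and (S2). It changes $b_{12}$ to $b_{12}+ab_{11}$ and leaves $b_{13},b_{14},b_{15}$ unchanged, which is not a rescaling of $Z_1$.

For part 2, let $S_1=\{1,\dots,4\}$ and $S_2=\{5,\dots,13\}$. Add the $5=|S_2|-4$ edges from $Z_1,X_1,\dots,X_4$ to $X_5$. Write $E[Z_1\mid X_{S_1}]=\beta^\top X_{S_1}$ and set $Z_1'=2\beta^\top X_{S_1}-Z_1$. This flips the sign of the regression residual. Hence $(X_{S_1},Z_1')$ has the law of $(X_{S_1},Z_1)$, and it is independent of $Z_2,\epsilon_5,\dots,\epsilon_{13}$. Moreover,

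$$a^\top X_{S_1}+b_{15}Z_1=(a+2b_{15}\beta)^\top X_{S_1}-b_{15}Z_1',$$

where $a$ holds the weights from $S_1$ to $X_5$. So $(a,b_{15})\mapsto(a+2b_{15}\beta,-b_{15})$ preserves $P(X)$ with all other weights and all variances fixed. This map is a smooth involution, so any condition that holds almost surely also holds almost surely for both models at once. ∎

We prepare the proof of Theorem 2 with five lemmas.

**Lemma 6** (Transfer)**.** *Let $f$ be a polynomial over $\mathbb Q$ in the weights and noise variances on a DAG, whose vanishing is unaffected by rescaling the variables. If $f$ vanishes for one generic model, it vanishes for all models on that DAG.*

*Proof.* Rescale so that all noise variances equal one. Then $f$ is a polynomial over $\mathbb Q$ in the standardized weights that vanishes at an algebraically independent point, so it is zero. ∎

We use this in two ways. Constraints that hold in a generic model persist when its parameters change. Conversely, a minor that is non-zero for some parameters is non-zero for generic ones. In particular, generic models are faithful, since d-separation captures exactly the conditional independences shared by all linear Gaussian models on a DAG [Spirtes et al., 2000].

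Fix the order from Assumption 1. Its *blocks* are the sets $P_h$ and the remaining single variables. Number the confounders in the order of their blocks. For an observed $v$, let

- $U_v$ be the union of the blocks before that of $v$,
- $H_v$ be the set of confounders whose anchors lie in $U_v$,
- $\Pi_v=\mathrm{Pa}(v)\cap(U_v\cup H_v)$.

For $v\in P_h$, put $W_h=U_v\cup H_v$. By Assumption 1, $\Pi_v$ contains all parents of $v$, except $Z_h$ when $v\in P_h$. Hence

$$X_v-\sum_{p\in\Pi_v}a_{pv}V_p\quad\text{is independent of }(X_{U_v},Z_{H_v}).\tag{2}$$

For $v\in P_h$ this residual is $b_{hv}Z_h+\epsilon_v$.

We write $\sigma_p$ for the vector of covariances of $V_p$ with all variables, $\sigma_p|_Y$ for its restriction to $Y$, and $e_p$ for a unit vector. Row $h$ of $B$, read as a column, is $b_h$. Primes refer to the rival.

**Lemma 7** (Independent Columns)**.** *Let $\Pi$ consist of observed parents of $v$ and confounders in $H_v$. Let $Y\subseteq U_v$ contain the observed members of $\Pi$ and, for each confounder in $\Pi$, two of its anchors that are not adjacent to $v$. Then the vectors $\sigma_p|_Y$, $p\in\Pi$, are linearly independent.*

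*Further, let $h$ be the last confounder in $\Pi$, let $i,k$ be its two anchors above, and let $Q$ be any set with $i\in Q$ and $k\notin Q$. The vectors remain independent if we add $(1_Q\sigma_h)|_Y$, obtained by setting the entries outside $Q$ to zero.*

*Proof.* By Lemma 6, one choice of parameters suffices. Take $A=0$ and $D=I$, replace $B$ by $\tau B$, divide the vectors belonging to confounders by $\tau$, and let $\tau\to0$. The limits are $e_p$ for observed $p$, $b_g$ for confounders $g$, and $1_Qb_h$.

Keep the rows of $i$, $k$ and one chosen anchor of each other confounder in $\Pi$. The $e_p$ vanish on these rows. Each $b_g$ vanishes on the anchors of earlier confounders, so the remaining vectors form a block triangular matrix. Its diagonal blocks are non-zero weights and the invertible matrix $\begin{pmatrix}b_{hi}&b_{hi}\\ b_{hk}&0\end{pmatrix}$. The limits are therefore independent, and so are the vectors for small $\tau\ne0$. ∎

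**Lemma 8** (Sparse Rivals Are Generic)**.** *The correlations of $X$ generate a field of transcendence degree $|G|$ over $\mathbb Q$. Every rival has at least $|G|$ edges and is generic.*

*Proof.* Scale $X$ to unit variances. We show block by block that the covariances of $(X,Z)$ are algebraic over the correlations. By (2),

$$\sigma_v|_{U_v}=\sum_{p\in\Pi_v}a_{pv}\,\sigma_p|_{U_v}.$$

By Lemma 7 this linear system determines the $a_{pv}$, and (2) then gives $\mathrm{cov}(X_v,Z_{H_v})$. In a block $P_h$, the residuals have covariances $b_{hi}b_{hk}$, which determine each $b_{hi}^2$.

Thus the $|G|$ standardized weights are algebraic over the correlations. Conversely, in any model the correlations are algebraic over the standardized weights. This proves the first claim, and shows that the standardized weights of a rival have transcendence degree at least $|G|$. If there are at most $|G|$ of them, there are exactly $|G|$ and they are algebraically independent. ∎

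Now fix a rival. Let $U$ be a union of initial blocks and $H$ the set of confounders anchored in $U$. We say that the rival *agrees on $U$* if, for each $g\in H$, it has a node with a scalar multiple $Z'_g$ such that $P(X_U,Z'_H)=P(X_U,Z_H)$.

This distribution is non-singular, so these nodes are distinct and lie outside $U$. We give them the names $g$ and write $V'_g=Z'_g$. We do not yet claim that they are hidden. When we vary the rival's parameters, we keep the scalars fixed.

**Lemma 9** (Extension)**.** *If the rival agrees on $U$ and $v$ lies in the next block, then $\mathrm{cov}(X_v,Z'_g)=\mathrm{cov}(X_v,Z_g)$ for all $g\in H$.*

*Proof.* Let $\xi=X_v-\sum_{p\in\Pi_v}a_{pv}V'_p$, using the true weights. By (2) and agreement, $\xi$ is uncorrelated with $X_U$, and

$$\delta_g:=\mathrm{cov}(\xi,Z'_g)=\mathrm{cov}(X_v,Z'_g)-\mathrm{cov}(X_v,Z_g).$$

Suppose that some $\delta_g$ is non-zero, and let $h$ be the last such confounder. Put

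$$W=W_h,\qquad \Pi=\Pi_v\cup\{h\},\qquad Y=U\cup\{g\in H:g>h\}.$$

Then $\xi$ is uncorrelated with $V'_Y$. Choose $i,k\in P_h$ that are not adjacent to $v$ in $G$. For the rest of the proof, paths and ancestors refer to $G'$. By agreement and faithfulness,

- (a) $h$ shares no ancestor with any node of $W$;
- (b) $i$ and $k$ are d-separated by $W\cup\{h\}$.

*Step 1: a perturbation.* Say that $x$ has a *back door* if some proper ancestor of $h$ has a directed path to $x$, possibly trivial, that avoids $h$. If both $i$ and $k$ had one, there would be a walk from $i$ to $k$ whose only collider is $h$. By (a), its other nodes would lie outside $W\cup\{h\}$, contradicting (b). So we may assume that $i$ has no back door. Being correlated with $h$, it is then a descendant of $h$.

Let $Q$ be the set of proper descendants of $h$ that are ancestors of $i$. Then $i\in Q$, and no node of $Q$ has a back door. No node of $Q$ is an ancestor of $W$, by (a), or of $k$, by (a) and (b). In particular $k\notin Q$.

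Multiply the weights of all edges from $h$ into $Q$ by $1+\tau$. Each $V'_x$ becomes $V'_x+\tau z_xZ'_h$ for some number $z_x$. Let $N$ be the set of ancestors of $W\cup\{i,k\}$. We claim that

$$z|_N=(1_Q\sigma'_h)|_N.\tag{3}$$

For $x\in Q$, every directed path from $h$ to $x$ starts with a modified edge, so $z_x$ is the total effect of $Z'_h$ on $V'_x$. There is no back door and $Z'_h$ has unit variance, so this effect equals their covariance. If $x\in N$ descends from $Q$, it is an ancestor of neither $W$ nor $k$. It is therefore an ancestor of $i$ and lies in $Q$. So $z$ vanishes on $N\setminus Q$, which proves (3).

*Step 2: the vectors $z|_Y$ and $\sigma'_p|_Y$, $p\in\Pi$, are independent.* By Lemma 6, we may check this after setting to zero the rival's weights on all edges into nodes outside $N$. This leaves the variables in $N$ unchanged and isolates all other nodes.

The confounders up to $h$ lie in $N$, so $\Pi\setminus N\subseteq Y$. The members of $\Pi\setminus N$ thus contribute non-zero multiples of distinct unit vectors outside $N$.

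All other vectors are supported on $Y\cap N$. This set equals $U\cap N$, because the confounders after $h$ are uncorrelated with $W\cup\{i,k\}$. It contains $i$, $k$ and all anchors of earlier confounders. By agreement and (3), the vectors coincide there with the *true* vectors $\sigma_p$, $p\in\Pi\cap N$, and $1_Q\sigma_h$. These are independent by Lemma 7.

*Step 3: differentiation.* Return to the rival's actual parameters. At $\tau=0$, the vector $\sigma'_v|_Y$ lies in the span of the $\sigma'_p|_Y$, $p\in\Pi$. By Lemma 6, the corresponding minors vanish for all $\tau$. By Step 2, for small $\tau$ we can therefore write

$$\sigma'_v(\tau)|_Y=\sum_{p\in\Pi}c_p(\tau)\,\sigma'_p(\tau)|_Y$$

with smooth $c_p$. Here $c_p(0)=a_{pv}$, read as zero if $p$ is not a parent of $v$ in $G$. The derivative of $\sigma'_x(\tau)$ at zero is $\mathrm{cov}(V'_x,Z'_h)\,z+z_x\sigma'_h$. Since $h\in\Pi$, differentiating gives

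$$\delta_h\,z|_Y\in\mathrm{span}\{\sigma'_p|_Y:p\in\Pi\}.$$

By Step 2 we get $\delta_h=0$, a contradiction. ∎

**Lemma 10** (A New Confounder)**.** *If the rival agrees on $U$ and the next block is $P_h$, then it agrees on $U\cup P_h$.*

*Proof.* Write $W=W_h$ and $\beta_i=b_{hi}$, and let $\langle\cdot,\cdot\rangle$ denote partial covariance given $V'_W$. By Lemma 9, $(V'_W,X_{P_h})$ has the true distribution. In particular, $\langle X_i,X_k\rangle=\beta_i\beta_k$ for distinct anchors, and we have two constraints.

- **(C1)** For each anchor $i$, the regression of $X_i$ on $V'_W$ has zero coefficients outside $\mathrm{Pa}_G(i)$.
- **(C2)** For any four distinct anchors, $\langle X_1,X_2\rangle\langle X_3,X_4\rangle=\langle X_1,X_3\rangle\langle X_2,X_4\rangle$.

By Lemma 6, both hold for all parameters on $G'$. Ancestors again refer to $G'$.

The residuals in (C1) are correlated, so some noise term of the rival occurs in at least two of them. Let $c$ be the last node with this property in a topological order of $G'$. Let $y_x$ be the coefficient of $\epsilon'_c$ in $V'_x$, and $\rho_i$ its coefficient in the residual of $X_i$. By genericity, $y_x\ne0$ exactly when $c$ is an ancestor of $x$.

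Differentiate with respect to the variance of $\epsilon'_c$. Then $\langle X_i,X_k\rangle$ has derivative $\rho_i\rho_k$, and the regression vector of $X_i$ has derivative $\rho_i\,\mathrm{cov}(V'_W)^{-1}y_W$. The derivative of (C2) rules out that $\rho_1\rho_2\ne0$ while $\rho_3=\rho_4=0$. So at most one $\rho_i$ is zero.

By Assumption 2, each $p\in W$ then lies outside $\mathrm{Pa}_G(i)$ for some anchor $i$ with $\rho_i\neq0$. The derivative of (C1) gives $y_W=0$. Thus $c$ is an ancestor of no node of $W$, and of all anchors but at most one. Its children are not ancestors of $W$ either, so by the choice of $c$ each is an ancestor of at most one anchor.

For each anchor $i\ne c$ that descends from $c$, multiply the weights of the edges from $c$ to ancestors of $i$ by $1+\tau_i$. This replaces $X_i$ by $X_i+\tau_iy_iV'_c$ and does not affect $V'_W$, $V'_c$ or the other anchors. Both constraints are linear in each anchor they involve. Comparing coefficients in the $\tau_i$ shows that *they remain true when any of the anchors descending from $c$ are replaced by $V'_c$*. If $c$ is itself an anchor, its replacement is trivial.

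With this replacement, (C1) and Assumption 2 show that $V'_c$ is uncorrelated with $V'_W$. Let $Z'_h$ be $V'_c$ scaled to unit variance, and let $\lambda_i=\mathrm{cov}(Z'_h,X_i)=\langle Z'_h,X_i\rangle$. Let $1$ and $2$ be anchors that descend from $c$.

Replacing $X_1$ in (C2) shows that $\lambda_j/\beta_j$ is the same for all $j\ne1$. Replacing $X_2$ shows the same for all $j\ne2$. Hence $\lambda=\kappa\beta$ for some $\kappa$. Replacing both gives $\beta_3\beta_4=\lambda_3\lambda_4$, so $\kappa=\pm1$. After a change of sign if necessary, $Z'_h$ has the same covariances with $W\cup P_h$ as $Z_h$. ∎

***Proof of Theorem 2.*** By Lemma 8, the rival is generic and has at least $|G|$ edges. It agrees on the empty set. Lemma 9 extends agreement over a block that is a single variable, and Lemma 10 over a block of anchors. Hence $P(X,Z')=P(X,Z)$. This distribution is non-singular, so the nodes of $Z'$ are distinct and hidden. This proves part 1.

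If there are no other hidden nodes, then $G$ and $G'$ are both faithful to one distribution over $X\cup Z$. They have the same d-separations, which proves part 2.

For part 3, first let both models have equal variances. A fully observed linear Gaussian model with equal noise variances is determined, among such models, by its distribution [Peters and Bühlmann, 2014]. Applied to $X$ given $Z=0$, this yields $A'=A$ and $D'=D$. Then $B^\top=(I-A^\top)\,\mathrm{cov}(X,Z)$ yields $B'=B$.

Next let $G$ have no covered edge between observed variables. If two Markov equivalent DAGs differ, then some edge that they orient differently is covered in the first [Chickering, 1995]. Edges at confounders point the same way in both graphs, so $G'=G$. Regressing each node on its parents now gives the same parameters. ∎

***Proof of Proposition 3.*** The graph $Z_1\to X_1,X_2,X_3$ has three edges. The complete DAG over $X$ is therefore a rival, and it has no hidden node.

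Next let $Z_1\to X_1,\dots,X_5$ and $X_1,X_2,X_3\to X_5$, with anchors $X_1,\dots,X_4$. Then $X_5$ misses one anchor. Replace its equation by its regression on $X_1,\dots,X_4$ plus independent noise. This preserves $P(X)$ and the number of edges. It makes $Z_1$ and $X_5$ independent given the anchors, which they are not in the true model. ∎

***Proof of Theorem 4.*** Rescale the observed variables in both models by positive numbers that are algebraically independent over the field generated by all parameters. The free entries of $(A,B,D)$ are then algebraically independent, and likewise for a generic rival. In this proof, vectors are indexed by the observed variables.

Put $T=(I-A^\top)^{-1}$, $t_v=Te_v$ and $x\odot y=xy^\top+yx^\top$. The covariance matrix of $X$ is $\Sigma=T(D+B^\top B)T^\top$. Its partial derivatives are $t_vt_v^\top$ for the variances and $t_v\odot\sigma_p$ for the edges $p\to v$. Let $\mathcal T$ be their span. The map $M\mapsto T^{-1}MT^{-\top}$ turns them into $e_ve_v^\top$ and $e_v\odot s_p$, where $s_p=T^{-1}\sigma_p$.

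*Step 1: independence.* Fix an observed $u$, and let $S$ consist of $u$ and its children. We claim that the matrices $e_v\odot s_p$, one per edge, are independent even if we ignore the diagonal and the block $S\times S$. We also claim that they remain so if we add $e_w\odot s_u$ for one observed $w\ne u$ not adjacent to $u$.

One choice of parameters suffices. Take $A=0$ and $D=I$, and replace $B$ by $\tau B$. Then $s_h=\tau b_h$ for confounders, and $s_p=e_p+\tau^2\eta_p$ for observed $p$, where $\eta_p=\sum_hb_{hp}b_h$. Divide by suitable powers of $\tau$ and let $\tau\to0$. On the entries we keep, the limits are

- $e_v\odot b_h$ for edges from confounders,
- $e_v\odot\eta_p$ for edges within $S$,
- $e_v\odot e_p$ for the other edges, and $e_w\odot e_u$.

Take a vanishing linear combination, with coefficients $c_{hv}$ on the first kind.

Each $h$ has at least $2\Delta+3$ children outside $S$, so any two of these have a common non-neighbor among them. The non-adjacent pairs thus form a connected graph that contains a triangle. For such a pair, $h$ is the only common confounder, so entry $(i,j)$ reads $c_{hi}/b_{hi}+c_{hj}/b_{hj}=0$. Hence $c_{hi}=0$ for all $i\notin S$.

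Now let $v\in S$. Remove $S$, $w$ and the neighbors of $v$ from the observed variables, and call the rest $J$. This removes at most $2\Delta+2$ variables. The entries $(v,j)$ with $j\in J$ give a linear relation among the $b_h|_J$ with $h\to v$ and the $\eta_p|_J$ with $p\in\mathrm{Pa}(v)\cap S$.

These vectors are independent for generic $B$. Indeed, each of the at most $\Delta$ parents $p$ has at least $\Delta$ latent parents that are not parents of $v$, so we can choose distinct ones $g_p$. Specialize the weights into each $p$ so that $\eta_p|_J=b_{g_p}|_J$. Every $h\to v$ has at least $\Delta+2$ children in $J$. At most $\Delta$ are shared with the $g_p$, and none with another latent parent of $v$, so its coefficient is zero. Every $g_p$ has a child in $J$ shared with no other $g_{p'}$, so these coefficients are zero too.

Only matrices of the third kind remain, and their supports are disjoint. This proves both claims.

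*Step 2: tangent spaces.* By Step 1, the Jacobian of $\Sigma$ has rank $|G|+m$. By the Jacobian criterion, this is the transcendence degree of the entries of $\Sigma$. A rival with at most $|G|$ edges therefore has algebraically independent parameters $\theta'$, as does a generic rival.

Any assignment of real numbers to $\theta'$ thus extends to a derivation of $\mathbb R$ over $\mathbb Q$. Applying it to $\Sigma(\theta')=\Sigma(\theta)$ and using the chain rule gives $\mathcal T'\subseteq\mathcal T$.

*Step 3: $A'=A$.* We go backward through a topological order of the rival. Suppose that the rows of $A'$ and $A$ agree for all nodes after $u$. The recursion $t_x=e_x+\sum_wa_{xw}t_w$ gives $t'_w=t_w$ for these nodes.

If $u\to w$ in $G'$, then $t_w\odot\sigma_u\in\mathcal T$, so $u$ and $w$ are adjacent in $G$ by Step 1. Since $a_{wu}=a'_{wu}=0$, the edge is $u\to w$. Therefore

$$y=T^{-1}t'_u=e_u+\sum_w(a'_{uw}-a_{uw})e_w$$

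is supported on the set $S$ of Step 1. As $t'_ut_u'^\top\in\mathcal T$, that step forces $yy^\top$ to be diagonal. Since $y_u=1$, we get $y=e_u$, so row $u$ agrees as well.

*Step 4: $B'=B$.* We now have $D'+B'^\top B'=D+B^\top B$. Let $y$ be a row of $B'$ and let $y_u\ne0$. The derivation argument of Step 2, applied to this identity, gives

$$e_u\odot y=\sum_{h\to v}c_{hv}\,e_v\odot b_h\qquad\text{off the diagonal.}$$

Every confounder has at least three children other than $u$, so the entries outside row and column $u$ force $c_{hv}=0$ for $v\ne u$. Thus $y_j=\sum_{h\to u}c_{hu}b_{hj}$ for all $j\ne u$.

It follows that any two nodes $u,w$ in the support of $y$ have a common confounder $h$, and that $y$ is proportional to $b_h$ on the children of $h$ other than $u$. Exchanging $u$ and $w$ extends this to all children of $h$. Suppose that the support contained a further node $j$. The pairs $\{u,w\}$, $\{w,j\}$, $\{j,u\}$ would then have distinct confounders $h,g,f$ with

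$$\frac{b_{hu}}{b_{hw}}\cdot\frac{b_{gw}}{b_{gj}}\cdot\frac{b_{fj}}{b_{fu}}=\frac{y_u}{y_w}\cdot\frac{y_w}{y_j}\cdot\frac{y_j}{y_u}=1,$$

contradicting genericity. So every row of $B'$ is a multiple of a row of $B$.

No two rows of $B'$ are proportional, since each has at least two non-zero entries and all these entries are algebraically independent. Comparing $B'^\top B'$ with $B^\top B$ at two children of $h$ now shows that exactly one row is a multiple of $b_h$, with factor $\pm1$. The diagonal then gives $D'=D$. ∎

***Proof of Theorem 5.*** The correlation matrices that $G'$ can produce form a semialgebraic set, defined over $\mathbb Q$, of dimension at most $|G'|$. Taking its closure adds a set of strictly smaller dimension [Bochnak et al., 1998, Section 2.8]. By Lemma 8, the true correlation matrix lies in no semialgebraic set over $\mathbb Q$ of dimension below $|G|$.

Suppose that the closure for $G'$ contains the true correlation matrix and that $G'$ has no larger penalty than $G$. Then $|G'|=|G|$ and $l'\le l$, and $G'$ produces $P(X)$ exactly. By Theorem 2, it is Markov equivalent to $G$.

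Every other graph loses to $G$ with probability tending to one. If its closure misses the truth, its log-likelihood falls behind by order $n$. If its penalty is larger, it pays order $\log n$ more, while its gain in log-likelihood is at most that of the unrestricted Gaussian model, which is $O_P(1)$. As there are finitely many graphs, the claim follows. ∎
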